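\documentclass[final,onefignum,onetabnum]{siamart251216}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newsiamremark{remark}{Remark}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\off}{\mathrm{offschur}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\title{Norm reduction to the real Schur form of normal matrices without spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which function a Jacobi-like algorithm should decrease to compute, in real arithmetic, the Schur form of a real normal matrix $A$ of even order $n$. The usual candidate is the norm of the entries outside the $2\times2$ diagonal blocks. We show that it has spurious local minima for a Haar-distributed $A\in\mathrm{SO}(n)$, with probability tending to one. We then add the traceless symmetric parts of the diagonal blocks to this norm. If every real eigenvalue of $A$ has even multiplicity, as for all $A\in\mathrm{SO}(n)$, every local minimum of the new function gives a real Schur form. This fails if the added term has any smaller weight. We obtain a one-phase algorithm with an explicit $4\times4$ step. If $A$ has no real eigenvalue, it converges in exact arithmetic from almost every initial basis, and quadratically if the eigenvalues are simple.
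\end{abstract}

\section{Introduction}
Jacobi's algorithm for symmetric matrices is a descent method for the off-diagonal norm. Its success has a simple explanation: as long as this norm is nonzero, some plane rotation decreases it. The same holds for Paardekooper's method for skew-symmetric matrices~\cite{Paardekooper}, with $2\times2$ blocks in place of entries, and for the method of Fa{\ss}bender, Mackey and Mackey for symmetric skew-Hamiltonian (SSkH) matrices~\cite{FMM}.

Normal matrices are harder. Goldstine and Horwitz~\cite{GH} extended norm reduction to them in complex arithmetic, and Ruhe~\cite{Ruhe67} proved local quadratic convergence. However, a normal matrix can be stationary for all plane rotations without being diagonal. The stationary matrices were studied by Gabriel~\cite{Gabriel} and Ruhe~\cite{Ruhe87}. In real arithmetic, methods with $4\times4$ pivots were proposed by Bunse-Gerstner, Byers and Mehrmann~\cite{BBM} and by Zhou and Brent~\cite{ZB}. Their global convergence is described as conjectural in~\cite{MA}. The available global results for related Jacobi-type methods~\cite{LUC,ULC} give stationary points rather than global minimizers, a gap pointed out in~\cite{HK}. Riemannian solvers for the nearest normal matrix~\cite{Bierly,NP} face the same difficulty, and suboptimal outputs are observed more often in the real case than in the complex case~\cite{Bierly}.

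Recently, Mataigne and Absil~\cite{MA}, building on~\cite{MG}, proposed a fast method in several phases. It applies Paardekooper's method to the skew-symmetric part, detects clusters, and treats them by SSkH or symmetric rotations. It ends with a general method for normal matrices, whose convergence is assumed. Each phase decreases its own function, and the result is judged by $\off$, the norm of the entries outside the $2\times2$ diagonal blocks.

In this paper, we ask whether a single function can drive the whole computation. \emph{Is every local minimum of $\off$ under real orthogonal similarity a Schur form? If not, is there a natural substitute?} We answer both questions for matrices of even order $n$.

The answer to the first is negative. Spurious local minima exist for most rotation matrices of large order (Corollary~\ref{cor:haar}). If $n$ is a power of two, there is even a rotation matrix at a local minimum where $\off^2$ is half of the squared norm and no transformation of at most $\sqrt n/30$ blocks decreases it (Theorem~\ref{thm:trap}).

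The answer to the second is positive. The substitute is the distance to the block diagonal matrices with blocks $\left[\begin{smallmatrix}x&-b\\ b&x\end{smallmatrix}\right]$. Its square is the sum of the squared functions decreased by the Paardekooper and SSkH phases of~\cite{MA} and of the residual of the SSkH projection. Our main result, Theorem~\ref{thm:main}, states that whenever this distance can be brought to zero, all its local minima are zeros. No separation of the eigenvalues is needed. If there is no real eigenvalue, all other critical points are strict saddles. This leads to a method without clusters or thresholds, which converges for such matrices from almost every initial basis (Theorem~\ref{thm:conv}).

The proof uses a real block version of the $\Delta H$ representation of stationary matrices in~\cite{Gabriel,Ruhe87}. The new ingredient is an identity for the Hessian, \eqref{eq:key}, whose terms all have the same sign at the diagonal block with the smallest real part. An explicit low-rank direction at an extremal entry is also used in~\cite{Jin}, for the $\ell_4$ norm on the orthogonal group. The passage from strict saddles to almost sure convergence follows~\cite{AMA,Lee,MB}. All results concern exact arithmetic, and we report no numerical experiments.

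\paragraph{Organization of the paper} Section~\ref{sec:setting} introduces the two functions and their derivatives. Section~\ref{sec:example} compares them on a $4\times4$ instance. The main theorem is proved in section~\ref{sec:main}. Section~\ref{sec:algorithm} presents the algorithm and its convergence, and section~\ref{sec:off} constructs the local minima of $\off$.

\paragraph{Notation} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $[A,B]=AB-BA$. We let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $Z=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. Unless stated otherwise, $n=2p$, and $A_{jk}$ is the $(j,k)$ block of size $2\times2$ of $A\in\R^{n\times n}$. The symmetric and skew-symmetric parts of $A$ are $H$ and $\Omega$, so $A$ is normal if and only if $[H,\Omega]=0$. The \emph{planes} of $Q\in\mathrm O(n)$ are the spans of its columns $2j-1$ and $2j$, for $j=1,\dots,p$.

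\section{The normal eigenvalue problem by norm reduction}\label{sec:setting}
\subsection{Two measures of progress}
Each diagonal block can be written uniquely as
\[
A_{jj}=x_jI+b_jJ+N_j,\qquad N_j=N_j^\top,\quad \tr N_j=0.
\]
We set $d_j=x_j+\mathrm{i}b_j$. Let $\cS$ be the space of block diagonal matrices with all $N_j=0$. By the real Schur decomposition~\cite[Thm.~2.5.8]{HJ}, a normal matrix is orthogonally similar to an element of $\cS$ if and only if its real eigenvalues all have even multiplicity. The two measures are $\off(A)^2=\sum_{j\ne k}\|A_{jk}\|^2$ and the squared distance to $\cS$,
\begin{equation}\label{eq:dist}
\dist(A)^2=\off(A)^2+\sum_{j}\|N_j\|^2=\|A\|^2-2\sum_j|d_j|^2 .
\end{equation}
As in~\cite{MA}, let $\mathrm{sskh2}(A)$ be the nearest symmetric matrix commuting with $I_p\otimes J$, and let $\mathrm{offdiag}$ be the off-diagonal norm. Splitting $A$ into orthogonal components gives
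\[
\dist(A)^2=\off(\Omega)^2+\mathrm{offdiag}(\mathrm{sskh2}(A))^2+\|H-\mathrm{sskh2}(A)\|^2 .
\]
The first two terms are those that steps I.1 and II.1 of~\cite{MA} decrease, the latter on a cluster. We study
\[
f:\mathrm O(n)\to\R:\ Q\mapsto\dist(Q^\top AQ)^2 .
\]
This function is unchanged by real shifts of $A$, by permutations of the planes of $Q$, and by orthonormal changes of basis within a plane. A reflection within plane $j$ replaces $d_j$ by $\bar d_j$.

\subsection{First and second derivatives}
Replacing $A$ by $Q^\top AQ$, it suffices to expand at $Q=I$.
\begin{lemma}\label{lem:taylor}
Let $\Pi$ be an orthogonal projector on $\R^{n\times n}$, $D=\Pi A$ and $\varphi(Q)=\|A\|^2-\|\Pi(Q^\top AQ)\|^2$. For skew-symmetric $X$,
\begin{align*}
\varphi(e^X)&=\varphi(I)-2\langle[A^\top,D],X\rangle+q(X)+\mathcal O(\|X\|^3),\\
q(X)&\coloneq\langle[D,X],[A,X]\rangle-\|\Pi[A,X]\|^2 .
\end{align*}
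\end{lemma}
\begin{proof}
Insert $e^{-X}Ae^X=A+[A,X]+\frac12[[A,X],X]+\mathcal O(\|X\|^3)$ and use $\langle D,[B,X]\rangle=\langle[B^\top,D],X\rangle=-\langle[D,X],B\rangle$.
\end{proof}
A critical point is \emph{second-order critical} if $q\ge0$, and a \emph{strict saddle} otherwise. A local minimum is \emph{spurious} if it is not global.

For $f$, the projector is the one onto $\cS$, and $D=\Xi+W$ with $\Xi=\mathrm{diag}(x_j)\otimes I_2$ and $W=\mathrm{diag}(b_j)\otimes J$. Symmetric and skew-symmetric matrices are orthogonal to each other. Hence $I$ is critical if and only if
\begin{equation}\label{eq:crit}
[H,\Xi]=[\Omega,W],
\end{equation}
and
\begin{equation}\label{eq:hess}
q(X)=\langle[\Xi,X],[H,X]\rangle+\langle[W,X],[\Omega,X]\rangle-\|\Pi[A,X]\|^2 .
\end{equation}

\subsection{Linear and antilinear parts}
The space $\R^{2\times2}$ is the orthogonal sum of $\mathcal C^+=\mathrm{span}(I,J)$ and $\mathcal C^-=\mathrm{span}(Z,JZ)$. Both summands are invariant under multiplication by $J$. Writing $Y=Y^++Y^-$ accordingly, we have
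\begin{equation}\label{eq:pm}
Y^\pm J=\pm JY^\pm,\qquad \langle JY,YJ\rangle=\|Y^+\|^2-\|Y^-\|^2 .
\end{equation}

\section{Local minima: a simple $4\times4$ example}\label{sec:example}
We start with an elementary bound on diagonal blocks, which is used again in section~\ref{sec:off}.
\begin{lemma}\label{lem:plane}
Let $H$ be symmetric with $H^2=I$, let $\Omega$ be skew-symmetric, and let $V\in\R^{n\times2}$ have orthonormal columns. Write $V^\top(H+\Omega)V=xI+bJ+N$, where $N$ is symmetric with eigenvalues $\pm s$. There are $u,v\in[0,1]$ such that
\[
x^2=uv,\qquad s^2=(1-u)(1-v),
\]
with $b^2\le\|\Omega\|_2^2\,u$ if $H\Omega=\Omega H$, and $b^2\le\|\Omega\|_2^2\,(1-v)$ if $H\Omega=-\Omega H$.
\end{lemma}
\begin{proof}
Rotate the columns of $V$ so that $V^\top HV=\mathrm{diag}(\cos2\theta_1,\cos2\theta_2)$ with $\theta_k\in[0,\frac\pi2]$. Take $u=\cos^2(\theta_1-\theta_2)$ and $v=\cos^2(\theta_1+\theta_2)$, which gives the two identities. Column $k$ of $V$ has components of norms $\cos\theta_k$ and $\sin\theta_k$ in the two eigenspaces of $H$. If $\Omega$ preserves these eigenspaces, then $|b|\le\|\Omega\|_2\cos(\theta_1-\theta_2)$. If it exchanges them, then $|b|\le\|\Omega\|_2\sin(\theta_1+\theta_2)$.
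\end{proof}

Let $c=\cos\phi$ and $\sigma=\sin\phi$ with $0<\phi<\frac\pi2$, and consider
\[
A=\begin{bmatrix}c&0&-\sigma&0\\0&-c&0&-\sigma\\ \sigma&0&c&0\\0&\sigma&0&-c\end{bmatrix}\in\mathrm{SO}(4).
\]
Exchanging coordinates $2$ and $3$ gives a Schur form in $\cS$. Thus the basis consists of Schur vectors, but they are paired wrongly. For a weight $\kappa\ge0$, let $f_\kappa(Q)$ be the value of $\off^2+\kappa\sum_j\|N_j\|^2$ at $Q^\top AQ$. Then $f_0$ corresponds to $\off$, and $f_1=f$.
\begin{proposition}\label{prop:weight}
If $0\le\kappa<1$ and $\tan^2\phi<1-\kappa$, then $I$ is a spurious local minimum of $f_\kappa$.
\end{proposition}
\begin{proof}
We have $f_\kappa=\|A\|^2-2\sum_j(x_j^2+b_j^2+(1-\kappa)s_j^2)$, where $\pm s_j$ are the eigenvalues of $N_j$. At $Q=I$ each summand equals $(1-\kappa)c^2$. By Lemma~\ref{lem:plane} applied to $H/c$ and $\Omega$, each summand is at most
\[
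(1-\kappa)c^2-(1-\kappa)c^2v-u\big((1-\kappa)c^2-\sigma^2-(2-\kappa)c^2v\big).
\]
For $Q$ near $I$, $s_j$ is near $c$, so $u$ and $v$ are near zero and this bound is at most $(1-\kappa)c^2$. Finally, $f_\kappa(I)\ge4\sigma^2>0=\min f_\kappa$.
\end{proof}
For $\kappa=1$, the same point is a global \emph{maximum}, since $d_1=d_2=0$. The next section shows that the weight $\kappa=1$ removes the spurious minima of all rotation matrices of even order.

\section{The critical points of the distance}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $A$ be a real normal matrix of even order.
\begin{enumerate}
\item[(a)] If $Q$ is a second-order critical point of $f$, then $Q^\top AQ\in\cS$ or one of the planes of $Q$ contains an eigenvector of $A$ for a real eigenvalue. In particular, if $A$ has no real eigenvalue, every critical point with $f>0$ is a strict saddle.
\item[(b)] If every real eigenvalue of $A$ has even multiplicity, then every local minimum $Q$ of $f$ satisfies $Q^\top AQ\in\cS$.
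\end{enumerate}
\end{theorem}
The assumption of (b) is necessary, since otherwise $\min f>0$. It holds for every $A\in\mathrm{SO}(2p)$: the eigenvalue $-1$ has even multiplicity because $\det A=1$, and then so does $+1$. The proof shows that one block deflates, and proceeds by induction.

\subsection{The leftmost block}\label{sec:left}
Assume that $I$ is second-order critical. By the invariances of $f$, we may assume that
\begin{equation}\label{eq:normalize}
x_1=0,\qquad x_j\ge0,\qquad b_j\ge0,\qquad b_j\le b\coloneq b_1\ \text{ whenever }x_j=0 .
\end{equation}
With $N\coloneq N_1$, separate the first block from the others:
\[
H=\begin{bmatrix}N&R^\top\\R&\widehat H\end{bmatrix},\quad
\Omega=\begin{bmatrix}bJ&-T^\top\\T&\widehat\Omega\end{bmatrix},\quad
\Xi=\begin{bmatrix}0&0\\0&\widehat\Xi\end{bmatrix},\quad
W=\begin{bmatrix}bJ&0\\0&\widehat W\end{bmatrix}.
\]
The $2\times2$ blocks of a matrix $Y\in\R^{(n-2)\times2}$ are denoted by $Y_2,\dots,Y_p$. Define $\delta(Y)=\widehat WY-bYJ$. By \eqref{eq:pm}, $\delta$ acts on $Y_j^\pm$ as left multiplication by $(b_j\mp b)J$. The first block columns of \eqref{eq:crit} and of $[H,\Omega]=0$ give
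\begin{align}
\widehat\Xi R&=\delta(T),\label{eq:c1}\\
\widehat HT-TN&=\widehat\Omega R-bRJ,\label{eq:n1}\\
b[N,J]+R^\top T+T^\top R&=0.\label{eq:n2}
\end{align}
We only need the directions $X=\left[\begin{smallmatrix}0&-Y^\top\\Y&0\end{smallmatrix}\right]$. The $(2,1)$ parts of $[\Xi,X]$, $[H,X]$, $[W,X]$ and $[\Omega,X]$ are, respectively, $\widehat\Xi Y$, $\widehat HY-YN$, $\delta(Y)$ and $\widehat\Omega Y-bYJ$. Moreover, $\Pi[A,X]$ has the diagonal blocks $\dot x_jI+\dot b_jJ$, where
\[
\dot x_1=\langle R,Y\rangle,\quad \dot b_1=\langle T,YJ\rangle,\quad
\dot x_j=-\langle R_j,Y_j\rangle,\quad \dot b_j=\langle JT_j,Y_j\rangle\quad(j\ge2).
\]
Therefore, \eqref{eq:hess} yields, for all $Y$,
\begin{equation}\label{eq:second}
0\le\tfrac12q(X)=\langle\cL Y,Y\rangle-\sum_{j=1}^p(\dot x_j^2+\dot b_j^2),
\end{equation}
where
\[
\cL Y\coloneq\widehat H\widehat\Xi Y-\widehat\Xi YN-\widehat\Omega\,\delta(Y)+b\,\delta(Y)J .
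\]

\begin{lemma}\label{lem:potential}
There is $P\in\R^{(n-2)\times2}$ such that $T=\widehat\Xi P$ and $R=\delta(P)$, with $P_j^\pm=0$ whenever $x_j=0$ and $b_j=\pm b$.
\end{lemma}
\begin{proof}
Fix $j\ge2$ and a sign, and let $\beta=b_j\mp b$. Equation \eqref{eq:c1} reads $x_jR_j^\pm=\beta JT_j^\pm$. If $(x_j,\beta)\ne(0,0)$, take
\[
P_j^\pm=\frac{x_jT_j^\pm-\beta JR_j^\pm}{x_j^2+\beta^2}.
\]
Then $x_jP_j^\pm=T_j^\pm$ and $\beta JP_j^\pm=R_j^\pm$. If $x_j=\beta=0$, let $Y$ vanish except for an arbitrary block $Y_j\in\mathcal C^\pm$. Then $\cL Y=0$, and \eqref{eq:second} forces $\dot x_j=\dot b_j=0$. Hence $R_j^\pm=T_j^\pm=0$, and we take $P_j^\pm=0$.
\end{proof}
Notice that \eqref{eq:n1} now says $\cL P=0$. The test directions below are obtained by multiplying $P$ on the right by a $2\times2$ matrix.

\subsection{A nonzero imaginary part}
\begin{lemma}\label{lem:complex}
If $b>0$, then $R=T=0$ and $N=0$.
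\end{lemma}
\begin{proof}
Let $\Gamma=P^\top\widehat\Xi P=T^\top P$. It is positive semidefinite by \eqref{eq:normalize}. We have $R^\top T=-P^\top\widehat W\widehat\Xi P+bJ\Gamma$, and $\widehat W\widehat\Xi$ is skew-symmetric. Thus $R^\top T+T^\top R=-b[\Gamma,J]$, and \eqref{eq:n2} becomes $[N-\Gamma,J]=0$. A symmetric $2\times2$ matrix commuting with $J$ is scalar, so
\begin{equation}\label{eq:N}
N=\Gamma-\tfrac12(\tr\Gamma)I .
\end{equation}
Take $Y=PJ$. Then $\widehat\Xi Y=TJ$ and $\delta(Y)=RJ$. By \eqref{eq:n1} and $NJ=-JN$,
\[
\cL Y=(\widehat HT-\widehat\Omega R+bRJ)J-TJN=2TNJ .
\]
With \eqref{eq:N}, this gives $\langle\cL Y,Y\rangle=2\langle N,\Gamma\rangle=(\tr\Gamma)^2-4\det\Gamma$. On the other hand, $\dot b_1=-\langle T,P\rangle=-\tr\Gamma$. The two squares cancel in \eqref{eq:second}:
\begin{equation}\label{eq:key}
\tfrac12q(X)=-4\det\Gamma-\dot x_1^2-\sum_{j\ge2}(\dot x_j^2+\dot b_j^2).
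\end{equation}
Since $\det\Gamma\ge0$, all the terms must vanish. By \eqref{eq:pm}, for $j\ge2$,
\[
\dot x_j=(b-b_j)\|P_j^+\|^2+(b+b_j)\|P_j^-\|^2,\qquad \dot b_j=x_j\big(\|P_j^+\|^2-\|P_j^-\|^2\big).
\]
If $x_j>0$, then $\|P_j^+\|=\|P_j^-\|$, so $0=\dot x_j=2b\|P_j^+\|^2$ and $P_j=0$. If $x_j=0$, then $0\le b_j\le b$ and both terms of $\dot x_j$ vanish. This gives $P_j^-=0$, and also $P_j^+=0$ if $b_j<b$. If $b_j=b$, then $P_j^+=0$ by Lemma~\ref{lem:potential}. Hence $P=0$, so $R=T=0$, and $N=0$ by \eqref{eq:N}.
\end{proof}

\subsection{A zero imaginary part}
If $b=0$, we rotate the basis of the first plane so that $N=\mathrm{diag}(-s,s)$ with $s\ge0$. We denote the first two coordinate vectors by $e_1$ and $e_2$, in $\R^2$ as well as in $\R^n$.
\begin{lemma}\label{lem:real}
If $b=0$, then $Ae_1=-se_1$. If moreover $s=0$, then $R=T=0$.
\end{lemma}
\begin{proof}
Let $y=Pe_1$, $g=y^\top\widehat\Xi y\ge0$ and $Y=ye_2^\top$. By \eqref{eq:n1},
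\[
\cL Y=(\widehat HT-\widehat\Omega R)e_1e_2^\top-sTe_1e_2^\top=-2sTe_1e_2^\top .
\]
Since $YJ=ye_1^\top$, we have $\dot b_1=g$. Thus \eqref{eq:second} gives $0\le-2sg-g^2$, and $g=0$. So $y$ vanishes on the blocks with $x_j>0$. The other blocks have $b_j=0$ by \eqref{eq:normalize}, and there $P_j=0$ by Lemma~\ref{lem:potential}. Hence $y=0$ and $Re_1=Te_1=0$, which is the first claim. If $s=0$, the argument applies to every unit vector of the first plane.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $Q=I$. If $b>0$, or if $b=s=0$, the two lemmas show that $A$ is the direct sum of a block $x_1I+b_1J$ and a normal matrix $A'$ of order $n-2$. The identity is second-order critical for $A'$, and a local minimum for $A'$ if it is one for $A$. The multiplicities of the real eigenvalues keep their parity. We repeat the argument with $A'$. Either the matrix is exhausted and $A\in\cS$, or we reach the case $b=0<s$. In that case Lemma~\ref{lem:real} provides a real eigenvector in one of the planes. This proves (a).

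For (b), we must exclude the case $b=0<s$. By assumption, the eigenvalue $-s$ has an eigenvector $z\perp e_1$. Write $z=(\zeta e_2,\widehat z\,)$ with $\zeta\in\R$. Normality gives $Hz=-sz$ and $\Omega z=0$, hence
\[
\widehat H\widehat z=-s\widehat z-\zeta Re_2,\qquad \widehat\Omega\widehat z=-\zeta Te_2 .
\]
For $Y=\widehat ze_2^\top$, we obtain from \eqref{eq:c1}
\[
\langle\cL Y,Y\rangle=-2s\,\widehat z^\top\widehat\Xi\widehat z-\zeta\,\widehat z^\top(\widehat\Xi R-\widehat WT)e_2=-2s\,\widehat z^\top\widehat\Xi\widehat z .
\]
By \eqref{eq:second}, $z$ is supported on the blocks in $\mathcal I=\{j:x_j=0\}$. All of them have $d_j=0$, so any of them can play the role of the first block. Lemma~\ref{lem:potential} then shows that $A_{jk}=0$ for distinct $j,k\in\mathcal I$. The principal submatrix indexed by $\mathcal I$ is therefore the direct sum of the $N_j$, $j\in\mathcal I$. It has the two independent eigenvectors $e_1$ and $z$ for the eigenvalue $-s$. Consequently, after a rotation within its plane, a second block $j\in\mathcal I$ equals $\mathrm{diag}(-s,s)$.

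The principal submatrix of blocks $1$ and $j$ is $\mathrm{diag}(-s,s,-s,s)$. Rotate its two middle coordinates by an angle $t$. This gives $d_1=-s\sin^2t$ and $d_j=s\sin^2t$, and leaves the other $d_k$ unchanged. By \eqref{eq:dist}, $f$ decreases by $4s^2\sin^4t$, so $I$ is not a local minimum.
\end{proof}

\begin{remark}
Part (b) does not extend to second-order critical points: for $A=\mathrm{diag}(-1,1,-1,1)$ we have $D=0$ and $q=0$. Nor does the theorem extend to odd orders by adding a $1\times1$ block to $\cS$. Indeed, let $A=\mathrm{diag}(1,bJ)$, and let $u$ be the squared first entry of the basis vector assigned to the $1\times1$ block. The squared distance is $\|A\|^2-u^2-\frac12(1-u)^2-2b^2u$. If $b^2<\frac12$, it has a spurious local minimum at $u=0$.
\end{remark}

\section{The algorithm}\label{sec:algorithm}
We now decrease $f$ by explicit $4\times4$ rotations.

\subsection{The $4\times4$ step}
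For a complex matrix $U$, let $\mathsf r(U)$ be the real matrix with blocks $(\operatorname{Re}u_{kl})I+(\operatorname{Im}u_{kl})J$. For a real matrix $B$, let $\mathsf c(B)$ be the complex matrix with entries $\frac12\langle I,B_{kl}\rangle+\frac{\mathrm i}2\langle J,B_{kl}\rangle$. Up to a permutation, this is the matrix whose polar factor gives the nearest ortho-symplectic matrix in~\cite{MA}. For unitary $U$, we have $\mathsf c(\mathsf r(U)^\top B\,\mathsf r(U))=U^*\mathsf c(B)U$.

A \emph{pivot} is a triple $\alpha=(j,k,\epsilon)$ with $j<k$ and $\epsilon=\pm1$. Let $B$ be the $4\times4$ principal submatrix of blocks $j$ and $k$, and let $F=\mathrm{diag}(1,1,1,\epsilon)$. Given a damping parameter $\mu>0$, compute $M=\mathsf c(FBF)\in\mathbb C^{2\times2}$ and
\begin{equation}\label{eq:params}
\Delta=m_{11}-m_{22},\qquad w=\bar\Delta m_{21}+\Delta\bar m_{12},\qquad a=|\Delta|^2+\mu .
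\end{equation}
The rotation is
\begin{equation}\label{eq:rotation}
G=\frac1{\sqrt{1+|\tau|^2}}\,F\,\mathsf r\!\left(\begin{bmatrix}1&-\bar\tau\\ \tau&1\end{bmatrix}\right)F,\qquad \tau=\frac{w}{a+\sqrt{a^2+|w|^2}} .
\end{equation}
The complex notation only abbreviates a few scalar operations. The matrices $A$, $Q$ and $G$ are real. Algorithm~\ref{alg:main} gives the pseudo-code.

\begin{algorithm}[t]
\caption{One-phase Jacobi-like algorithm for real normal matrices}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $A\in\R^{n\times n}$ normal with $n=2p\ge4$, $Q\in\mathrm O(n)$, $\gamma>0$ and $\rho>0$.
\State Set $A\leftarrow Q^\top AQ$.
\While{$\dist(A)>\rho\|A\|$}
\State Set $\mu=\gamma\,\dist(A)^2$.
\For{every pivot $(j,k,\epsilon)$, in a fixed order}
\State Let $\mathtt l=\{2j-1,2j,2k-1,2k\}$ and compute $G$ by \eqref{eq:params} and \eqref{eq:rotation}.
\State Update $A_{:,\mathtt l}\leftarrow A_{:,\mathtt l}G$, $A_{\mathtt l,:}\leftarrow G^\top A_{\mathtt l,:}$ and $Q_{:,\mathtt l}\leftarrow Q_{:,\mathtt l}G$.
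\EndFor
\EndWhile
\State \Return $A$ and $Q$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $\mu=0$ and $\Delta\ne0$, the unitary matrix in \eqref{eq:rotation} is the Jacobi rotation for the Hermitian part of $\bar\Delta M$. If $B$ is a symmetric matrix commuting with $I_2\otimes J$ plus a multiple of $I_2\otimes J$, the pivot $\epsilon=1$ block-diagonalizes it, as in the SSkH phase of~\cite{MA}. If $B$ is skew-symmetric, the two pivots $\epsilon=\pm1$ together block-diagonalize it, as in Paardekooper's method. This splitting into two commuting rotations is known from~\cite{Hacon,Mackey}. For another way of damping Jacobi rotations, see~\cite{LUC}.
\end{remark}

For $y\in\mathbb C$, let $X_\alpha(y)=F\,\mathsf r\big(\left[\begin{smallmatrix}0&-\bar y\\y&0\end{smallmatrix}\right]\big)F$, embedded in blocks $j$ and $k$ of an $n\times n$ zero matrix. These matrices form a two-dimensional space $\mathfrak g_\alpha$, with orthogonal projector $\pi_\alpha$, and $\|X_\alpha(y)\|=2|y|$. The skew-symmetric matrices are the orthogonal sum of the $\mathfrak g_\alpha$ and of the space $\mathfrak t$ of block diagonal ones. Define the skew-symmetric gradient by $\langle\nabla(Q),X\rangle=\frac{\mathrm d}{\mathrm dt}f(Qe^{tX})|_{t=0}$. By the invariances of $f$, it is orthogonal to $\mathfrak t$.

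\begin{lemma}\label{lem:step}
At the current iterate $Q$, the following hold.
\begin{enumerate}
\item[(i)] $\pi_\alpha\nabla(Q)=-X_\alpha(w)$, and $q(X)\le|\Delta|^2\|X\|^2$ for all $X\in\mathfrak g_\alpha$.
\item[(ii)] The step multiplies $Q$ by $\exp X_\alpha(y)$ with $y=\frac w{2a}+\mathcal O(|w|^3/a^3)$.
\item[(iii)] The step decreases $f$ by at least $\frac\mu2\|G-I\|^2$, and $|w|\le\sqrt{a^2+|w|^2}\,\|G-I\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=\theta\omega$ with $\theta\ge0$ and $|\omega|=1$. The similarity by $\exp X_\alpha(y)$ preserves $\tr M$ and replaces $\Delta$ by
\[
\Delta'=\Delta\cos2\theta+(m_{12}\omega+m_{21}\bar\omega)\sin2\theta .
\]
By \eqref{eq:dist}, $f$ decreases by
\[
|\Delta'|^2-|\Delta|^2=4\operatorname{Re}(w\bar y)-4|\Delta|^2|y|^2+4|m_{12}y+m_{21}\bar y|^2+\mathcal O(|y|^3).
\]
This gives (i). The rotation \eqref{eq:rotation} corresponds to $w=|w|\omega$ and $\tan2\theta=|w|/a$ with $0\le\theta<\frac\pi4$, which gives (ii). For this choice,
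\begin{align*}
|\Delta'|^2-|\Delta|^2&\ge2\operatorname{Re}(\bar\Delta\Delta')-2|\Delta|^2
=2|w|\sin2\theta-2|\Delta|^2(1-\cos2\theta)\\
&\ge2a(1-\cos2\theta)=4a\sin^2\theta,
\end{align*}
where we used $\tan2\theta\sin2\theta\ge2(1-\cos2\theta)$. Now $\|G-I\|^2=8(1-\cos\theta)$ lies between $4\sin^2\theta$ and $8\sin^2\theta$. Together with $|w|=\sqrt{a^2+|w|^2}\sin2\theta$, this proves (iii).
\end{proof}

\subsection{Convergence of the algorithm}
Let $Q_m$ be the basis after $m$ sweeps, ignoring the stopping criterion. The sequence is kept constant if $f$ reaches zero.
\begin{theorem}\label{thm:conv}
Let $A$ be real normal of even order $n\ge4$, let $\gamma>0$, and assume exact arithmetic.
\begin{enumerate}
\item[(a)] For Haar-almost every $Q_0$, either $f(Q_m)\to0$, or $Q_m$ converges to a matrix one of whose planes contains a real eigenvector of $A$.
\item[(b)] If $A$ has no real eigenvalue, then for Haar-almost every $Q_0$, Algorithm~\ref{alg:main} returns for every $\rho>0$.
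\item[(c)] If the eigenvalues of $A$ are simple and nonreal and $f(Q_m)\to0$, then the distance $\sqrt{f(Q_m)}$ converges quadratically.
\end{enumerate}
\end{theorem}
\begin{proof}
A sweep is a real analytic map $\cT$ from the open set $\mathcal U=\{f>0\}$ to $\mathrm O(n)$. Below, $c_1,c_2,\dots$ are positive constants.

First, assume that $f(Q_m)$ decreases to a limit $f_\infty>0$. We show that $Q_m$ converges to a critical point, following~\cite{AMA}. Let $\ell_m$ be the sum of $\|G-I\|$ over the sweep that starts at $Q_m$. Within this sweep, all iterates are at distance at most $\ell_m$ from $Q_m$. We have $\mu\ge\gamma f_\infty$, the numbers $a$ and $w$ are bounded, and $\nabla$ is Lipschitz. Hence Lemma~\ref{lem:step} gives
\[
f(Q_m)-f(Q_{m+1})\ge c_1\ell_m^2,\qquad\|\nabla(Q_m)\|\le c_2\ell_m .
\]
Let $\eta_m=f(Q_m)-f_\infty$. If some $\eta_m$ vanishes, then $\ell_m=0$ from then on. Otherwise we use the \L ojasiewicz gradient inequality. Since $f$ is analytic and $\mathrm O(n)$ is compact, there is $\nu\in(0,1)$ such that $\|\nabla(Q_m)\|\ge c_3\eta_m^\nu$ for large $m$. Then
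\[
\eta_m^{1-\nu}-\eta_{m+1}^{1-\nu}\ge(1-\nu)\eta_m^{-\nu}(\eta_m-\eta_{m+1})\ge c_4\ell_m .
\]
In both cases $\sum_m\ell_m<\infty$, so $Q_m$ converges to a critical point in $\mathcal U$.

Second, we linearize $\cT$ at a critical point $Q_\star\in\mathcal U$, which is a fixed point. Write $\nabla(Q_\star e^X)=\cH X+\mathcal O(\|X\|^2)$. The operator $\cH$ is self-adjoint, $\langle X,\cH X\rangle=2q(X)$, and its range is orthogonal to $\mathfrak t$. By Lemma~\ref{lem:step}, in the coordinates $X$,
\begin{equation}\label{eq:lin}
\mathrm D\cT(Q_\star)=\prod_\alpha(I-t_\alpha\pi_\alpha\cH),\qquad t_\alpha=\frac1{2a_\alpha},
\end{equation}
and $t_\alpha\langle V,\cH V\rangle<\|V\|^2$ for nonzero $V\in\mathfrak g_\alpha$. Each factor is invertible, because it is block triangular with diagonal blocks $I-t_\alpha\pi_\alpha\cH|_{\mathfrak g_\alpha}\succ0$ and $I$.

Apply the factors successively to $X$, and let $V_\alpha\in\mathfrak g_\alpha$ be the value of $\pi_\alpha\cH$ on the vector entering factor $\alpha$. This factor subtracts $t_\alpha V_\alpha$ and decreases $2q$ by at least $t_\alpha\|V_\alpha\|^2$. All intermediate vectors are within $\sum_\alpha t_\alpha\|V_\alpha\|$ of $X$, so $\|\cH X\|\le c_5\sum_\alpha\|V_\alpha\|$. Since also $|q(X)|\le c_6\|\cH X\|^2$, we obtain
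\[
q(\mathrm D\cT(Q_\star)X)\le q(X)-c_7|q(X)| .
\]
If $q(X)<0$, the iterates of $X$ therefore grow exponentially. Thus, at a strict saddle, $\mathrm D\cT$ has an eigenvalue of modulus larger than one.

Third, preimages of null sets under $\cT$ are null. Indeed, $f$ vanishes on the boundary of each connected component of $\mathcal U$, so it attains its maximum over the component at a critical point. There $\mathrm D\cT$ is invertible by \eqref{eq:lin}. By analyticity, $\cT$ is a local diffeomorphism outside a null subset of $\mathcal U$, and the claim follows.

We now use the center-stable manifold theorem~\cite[Thm.~5.1]{HPS} in the form of~\cite[Thm.~5]{MB}. If the differential of a $C^1$ map at a fixed point has an eigenvalue of modulus larger than one, there are a neighborhood $\mathcal B$ of that point and a null set $\mathcal N$ such that every orbit that stays in $\mathcal B$ lies in $\mathcal N$. Countably many such neighborhoods $\mathcal B_i$ cover the strict saddles in $\mathcal U$. Every $Q_0$ whose orbit converges to a strict saddle thus lies in the null set $\bigcup_{i,m}\cT^{-m}(\mathcal N_i)$. For all other $Q_0$, either $f_\infty=0$ or the limit is second-order critical with $f>0$. Parts (a) and (b) follow from Theorem~\ref{thm:main}(a).

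For (c), the zeros of $f$ form finitely many cosets $Q_\star\exp(\mathfrak t)$. At a zero, all $\Delta_\alpha$ are nonzero, so $\cT$ extends analytically and \eqref{eq:lin} holds with $a_\alpha=|\Delta_\alpha|^2$. Moreover, $A=D$ in this basis, and
\[
q(X)=\|[D,X]\|^2=\sum_\alpha|\Delta_\alpha|^2\|\pi_\alpha X\|^2 .
\]
Hence factor $\alpha$ in \eqref{eq:lin} is $I-\pi_\alpha$. A point near the zero set can be written as $Q=Q_\star e^X$ with $f(Q_\star)=0$ and $X\perp\mathfrak t$ small. Then $f(Q)\ge c_8\|X\|^2$ and $\cT(Q)=Q_\star+\mathcal O(\|X\|^2)$. Thus $f(\cT(Q))\le c_9f(Q)^2$, uniformly by compactness.
\end{proof}

A Haar-distributed matrix in $\mathrm{SO}(2p)$ almost surely has simple nonreal eigenvalues, and its law is invariant under orthogonal similarity. For such matrices, Algorithm~\ref{alg:main} therefore converges almost surely, and quadratically, from $Q_0=I$.

\section{Local minima of $\off$}\label{sec:off}
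This section shows that Theorem~\ref{thm:main} has no analog for $\off$, and that large pivots do not always remove the obstruction.

\subsection{Wrongly paired Schur vectors}
\begin{theorem}\label{thm:wrong}
Let $A$ be real normal with simple eigenvalues $x_j\pm\mathrm ib_j$, where $b_j>0$, $j=1,\dots,p$ and $p\ge2$. Assume that $|x_1-x_2|>b_1+b_2$ and that
\begin{equation}\label{eq:empty}
(x_j-x_k)^2+b_j(b_j-b_k)>0\qquad\text{for }k=1,2\text{ and }j\ge3 .
\end{equation}
Then $Q\mapsto\off(Q^\top AQ)^2$ has a local minimum of value $2(b_1^2+b_2^2)$.
\end{theorem}
\begin{proof}
We may assume $A_{jj}=x_jI+b_jJ$ and $A\in\cS$. We pair the coordinates as $\{1,3\},\{2,4\},\{5,6\},\dots$ and apply Lemma~\ref{lem:taylor} with the projector $\Pi$ onto the matrices that are block diagonal for this pairing. Up to a permutation, $\varphi$ is $\off^2$, and $\varphi(I)=2(b_1^2+b_2^2)$. The matrix $D$ is $A$ with $b_1$ and $b_2$ replaced by zero. It commutes with $A^\top$, so $I$ is critical.

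In the original partition, $q(X)$ is a sum of terms depending on a single block $Y=X_{jk}$, $j>k$. For $k\ge3$, the term is $2\sum_\pm\big((x_j-x_k)^2+(b_j\mp b_k)^2\big)\|Y^\pm\|^2$, which is positive definite. For $k\le2<j$, it is
\[
2\big((x_j-x_k)^2+b_j^2\big)\|Y\|^2-2b_jb_k\langle JY,YJ\rangle,
\]
which is positive definite by \eqref{eq:pm} and \eqref{eq:empty}. Finally, $\Pi[A,X]$ depends only on $Y=X_{21}$. It retains the diagonal entries of $(x_2-x_1)Y$ and of $b_2JY-b_1YJ$, together with their mirror images. The term of $X_{21}$ is thus
\[
2(x_1-x_2)^2(y_{12}^2+y_{21}^2)-2(b_1y_{12}+b_2y_{21})^2-2(b_2y_{12}+b_1y_{21})^2,
\]
which is positive definite in $(y_{12},y_{21})$.

Let $\mathfrak l$ be spanned by the generators of the rotations in the coordinates $\{1,3\}$ and $\{2,4\}$. We have shown that $q$ is positive definite on $(\mathfrak t+\mathfrak l)^\perp$. By the inverse function theorem, every $Q$ near $I$ is $e^{X'}e^Ve^{X''}$ with small $X'\in\mathfrak t$, $X''\in\mathfrak l$ and $V\perp\mathfrak t+\mathfrak l$. The first factor commutes with $A$ and the last one preserves the pairing. Hence $\varphi(Q)=\varphi(e^V)\ge\varphi(I)$.
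\end{proof}

\begin{corollary}\label{cor:haar}
If $A$ is Haar-distributed in $\mathrm{SO}(2p)$, then $Q\mapsto\off(Q^\top AQ)$ has a spurious local minimum with probability tending to one as $p\to\infty$.
\end{corollary}
\begin{proof}
Let $x_1$ and $x_2$ be the largest and the smallest real part. The empirical distribution of the eigenvalues converges in probability to the uniform law on the circle~\cite{DS}. So, with probability tending to one, $x_1>1/\sqrt2$ and $x_2<-1/\sqrt2$, which gives $x_1-x_2>b_1+b_2$. Condition \eqref{eq:empty} is clear if $b_j\ge b_k$, because $x_j\ne x_k$. If $b_j<b_k$, then $|x_j|>|x_k|$. As $x_k$ is extreme, $x_j$ has the opposite sign, and $(x_j-x_k)^2>2>b_jb_k$.
\end{proof}

\subsection{A local minimum that resists large pivots}
The minima of Theorem~\ref{thm:wrong} trap methods that take small steps, but one large $4\times4$ rotation leaves them. The next example is not improved by any such rotation once $n$ is large.
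\begin{theorem}\label{thm:trap}
Let $n\ge4$ be a power of two. There is $A_0\in\mathrm{SO}(n)$ without real eigenvalues such that
\begin{enumerate}
\item[(a)] $\off(A_0)^2=\frac12\|A_0\|^2$;
\item[(b)] $I$ is a local minimum of $Q\mapsto\off(Q^\top A_0Q)$;
\item[(c)] $\off(Q^\top A_0Q)\ge\off(A_0)$ for every $Q\in\mathrm O(n)$ that differs from $I$ only in the principal submatrix of at most $\sqrt n/30$ blocks.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V$ be a Hadamard matrix of order $n/4$, scaled to be orthogonal, and let $K=\left[\begin{smallmatrix}0&-V^\top\\V&0\end{smallmatrix}\right]\in\R^{p\times p}$. With $c=\frac{\sqrt3}2$ and $\sigma=\frac12$, define
\[
H=c\,I\otimes Z+\sigma K\otimes J,\qquad\Omega=\sigma I\otimes J-c\,K\otimes Z,\qquad A=H+\Omega .
\]
Here $H$ is symmetric and $\Omega$ is skew-symmetric. From $K^2=-I$ and $ZJ=-JZ$, we get $H^2=I$, $\Omega^2=-I$ and $[H,\Omega]=0$. So the eigenvalues of $A$ are of the form $\pm1\pm\mathrm i$, and $A_0=A/\sqrt2\in\mathrm{SO}(n)$.

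For a $2\times2$ matrix $B$, write $|B|^2=\frac12\|B\|^2=x^2+b^2+s^2$ in the notation of Lemma~\ref{lem:plane}, with $s\ge0$. The diagonal blocks of $A$ are $cZ+\sigma J$. They have $|B|=1$ and $s^2=\frac34$, which proves (a). For (b) and (c), it suffices to show that all diagonal blocks $B$ of $Q^\top AQ$ satisfy $|B|\le1$.

If $s^2\ge\frac12$, then $u\le\frac12$ in Lemma~\ref{lem:plane}, and
\[
|B|^2\le uv+(1-u)(1-v)+u=1-v(1-2u)\le1 .
\]
This proves (b) by continuity.

For (c), let $Q$ act on $k\le\sqrt n/30$ blocks. The corresponding principal submatrix $K'$ of $K$ is made of a submatrix of $V$ and its negated transpose. This submatrix has at most $k^2/4$ entries, each of modulus $2/\sqrt n$. Hence $\|K'\|_2\le k/\sqrt n\le\frac1{30}$. A new diagonal block is $B=B_0+E$, where $B_0$ is a compression of $I\otimes(cZ+\sigma J)$ and $E$ is a compression of $K'\otimes(\sigma J-cZ)$. The symmetric and skew-symmetric parts of $E$ have spectral norms at most $\sigma/30$ and $c/30$. Thus $|E|\le\frac1{30}$, and the values of $s$ for $B$ and $B_0$ differ by at most $\frac1{60}$.

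It remains to treat the case where $B$ has $s^2<\frac12$. Apply the anticommuting case of Lemma~\ref{lem:plane} to $I\otimes Z$ and $I\otimes J$. Then $\vartheta\coloneq(1-u)(1-v)<\frac43(\frac1{\sqrt2}+\frac1{60})^2<0.7$, and
\begin{align*}
1-|B_0|^2&\ge c^2\big(u(1-v)+v(1-u)\big)+\sigma^2v\\
&\ge\sigma^2\big(u(1-v)+v\big)=\sigma^2(1-\vartheta)>0.075 .
\end{align*}
Therefore $|B|<\sqrt{0.925}+\frac1{30}<1$.
\end{proof}

For any fixed pivot size and $n$ a large enough power of two, a method that only accepts steps strictly decreasing $\off$ thus never leaves $A_0$. The theorem says nothing about methods whose steps may increase $\off$ or leave it unchanged, and it does not settle the conjectures of~\cite{BBM,ZB}.

\section{Conclusion}
For real normal matrices of even order, $\off$ is a correct stopping criterion, but it has spurious local minima. The distance to $\cS$ has none whenever a Schur form in $\cS$ exists. For matrices without real eigenvalues, this allows the skew-symmetric and SSkH rotations of~\cite{MA} to be merged into one step that converges from almost every initial basis. We have not bounded the number of sweeps or analyzed rounding errors, and a comparison of running times with~\cite{MA} remains to be done. It is also open whether the phenomenon of Theorem~\ref{thm:trap} occurs on an open set of normal matrices.

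\end{document}
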